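# Full convergence of the difference of convex algorithm on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergmann, Ferreira, Santos and Souza showed that cluster points of the Riemannian difference of convex algorithm (DCA), if there are any, are critical. We prove that for tame data a single cluster point forces the whole sequence to converge, with finite length and with rates. Both components may be nonsmooth, the metric is an arbitrary smooth one, and the nonconvex subproblems need only be solved to stationarity. On real hyperbolic space we also remove the need for a cluster point: under a growth condition, every DCA sequence converges either to a critical point or to a point of the ideal boundary. This alternative fails on every other symmetric space of negative curvature.

**Keywords.** DC programming, DCA, Hadamard manifolds, o-minimal structures, ideal boundary

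**AMS subject classification.** 90C26, 90C30, 49Q99, 03C64

## 1 Introduction

We study the DC problem

$$\operatorname*{arg\,min}_{p\in\mathcal M} f(p),\qquad f:=g-h,\tag{1}$$

where $\mathcal M$ is a Hadamard manifold and $g,h:\mathcal M\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous (lsc) and convex. The Riemannian DCA of Bergmann, Ferreira, Santos and Souza [3] is the iteration

$$X^{(k)}\in\partial h(p^{(k)}),\qquad p^{(k+1)}\in\operatorname*{arg\,min}_{p\in\mathcal M}\Big(g(p)-\big\langle X^{(k)},\exp^{-1}_{p^{(k)}}p\big\rangle\Big).\tag{2}$$

For strongly convex $g$ and $h$, the main theorem of [3] states that each cluster point is critical. It comes with an $O(N^{-1/2})$ bound on the shortest of the first $N$ steps. It does not say whether the sequence converges, or what happens when there is no cluster point.

Cluster point results are also known for the DC proximal point method [17] and for the Busemann DCA of Ferreira, Gonçalves, Louzeiro, Németh and Zhu [8]. Zhou and Uribe [19] obtain full convergence for a proximal DCA on real-analytic manifolds, with smooth components that are sums of squared distances. In $\mathbb R^n$, Le Thi, Huynh and Pham Dinh [13] prove full convergence for subanalytic $f$ when one component has a locally Lipschitz gradient. Banert and Boţ [2] and Liu, Pong and Takeda [14] dispense with differentiability for proximal variants, using a potential that contains the Fenchel conjugate.

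Convergence to the ideal boundary is known for gradient and proximal methods on convex functions that are unbounded below; see Hirai and Sakabe [11] and Ohta [15]. For gradient flows of definable functions in $\mathbb R^n$, convergence of directions is the gradient conjecture at infinity; see Do, Jentzen and Kuckuck [6]. We know of no such result for the DCA.

We prove the following.

1. The criticality theorem of [3] needs no strong convexity (Theorem 4.1).
2. If $(g,h)$ is tame and $g+h$ is strongly convex near one cluster point in $\operatorname{int}\operatorname{dom}h$, then the sequence has finite length, and $O(N^{-1/2})$ improves to $o(N^{-1})$ (Theorem 4.5). The same holds for the Busemann DCA.
3. On $\mathbb H^n$, for definable data satisfying a growth condition, every DCA sequence converges in the visual compactification (Theorem 5.1).
4. In item 2, tameness of $f$ alone is insufficient (Example 6.1). Item 3 characterizes $\mathbb H^n$ among the symmetric spaces of negative curvature (Theorem 6.2 and Corollary 6.3).

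We borrow the primal-dual potential from [2, 14], the curve selection argument from Kurdyka [12], and the summation and rate arguments from Attouch and Bolte [1]. Theorem 6.2 was suggested by the work of Dinh, Kurdyka and Orro [5], who showed that horizontal gradient trajectories of polynomials can accumulate on a closed curve.

Section 2 collects the tools and Section 3 states the algorithm. Sections 4 and 5 treat convergence in $\mathcal M$ and at infinity. Section 6 contains the counterexamples, and Section 7 concludes.

## 2 Preliminaries

We write $\gamma_{pq}:[0,1]\to\mathcal M$ for the geodesic from $p$ to $q$ and $P_{pq}$ for parallel transport along it. We set

$$\ell_{p,X}(q):=\langle X,\exp_p^{-1}q\rangle .$$

Thus $X\in\partial h(p)$ means $p\in\operatorname{dom}h$ and $h\ge h(p)+\ell_{p,X}$. A point $p$ is *critical* if $\partial g(p)\cap\partial h(p)\neq\varnothing$. The notation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

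On $\operatorname{int}\operatorname{dom}h$, the function $h$ is locally Lipschitz and $\partial h$ is nonempty and locally bounded [18]. The graphs of $\partial g$ and $\partial h$ are closed, by lower semicontinuity. If $u$ is $C^1$, then

$$q\in\operatorname{arg\,min}(g-u)\ \Longrightarrow\ \operatorname{grad}u(q)\in\partial g(q).\tag{3}$$

Indeed, convexity and minimality give $g(z)-g(q)\ge (u(\gamma_{qz}(t))-u(q))/t$, and we let $t\downarrow0$.

Fix $o\in\mathcal M$ and put $r:=d(o,\cdot)$. A sequence *converges to an ideal point* if $r(p^{(k)})\to\infty$ and the unit vectors $\exp_o^{-1}p^{(k)}/r(p^{(k)})$ converge.

*Definable* means definable in a fixed o-minimal structure on the real field. The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. The structure $\mathbb R_{\mathrm{an,exp}}$ contains both, together with the exponential function. We use the following facts from [7].

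- Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
- A definable function on $(0,\varepsilon)$ is $C^1$ and monotone near $0$. Hence, if it is bounded, its derivative is integrable near $0$.
- In a polynomially bounded structure, a positive definable function on $(0,\varepsilon)$ is asymptotic at $0$ to $cs^{-\theta}$ for some $c>0$ and $\theta\in\mathbb R$.

The next lemma is a version of Kurdyka's argument [12]. The set $S$ need not be bounded.

**Lemma 2.1.** *Let $S$, $E:S\to\mathbb R$ and $\mu:S\to[0,\infty)$ be definable. Suppose that for each definable curve $z:(0,\varepsilon)\to S$ with $E(z(s))=s$ there is a function $w$, integrable near $0$, such that $1\le w(s)\mu(z(s))$ for small $s$. Then there are $\delta\in(0,1)$ and a nonincreasing integrable function $\psi$ on $(0,\delta)$ such that $\psi(s)\ge s^{-1/2}$ and*

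$$\psi(E(z))\,\mu(z)\ge1\qquad\text{whenever }z\in S,\ 0<E(z)<\delta .$$

*In a polynomially bounded structure one can take $\psi(s)=Cs^{-\theta}$ with $\theta\in[\frac12,1)$.*

*Proof.* If $E(S)$ misses some interval $(0,\delta)$, take $\psi(s)=s^{-1/2}$. Otherwise $E(S)$ contains such an interval. Put $m(s):=\inf\{\mu(z):E(z)=s\}$, and select a definable curve with $E(z(s))=s$ and $\mu(z(s))\le2\max\{m(s),s\}$. By hypothesis, $1/\max\{m(s),s\}$ is integrable near $0$. Since $1/s$ is not, o-minimality gives $m(s)>s$ for all small $s$.

Hence $\psi(s):=\max\{1/m(s),s^{-1/2}\}$ is definable and integrable near $0$. It tends to $+\infty$ at $0$, so it is nonincreasing near $0$. In the polynomially bounded case $\psi(s)\sim cs^{-\theta}$, and necessarily $\frac12\le\theta<1$. ∎

We put $\Psi(s):=\int_0^s\psi$. Since $\psi$ is nonincreasing,

$$\psi(s/2)\,(s-s')\le2\big(\Psi(s/2)-\Psi(s'/2)\big)\qquad(0\le s'\le s,\ 0<s<\delta).\tag{4}$$

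## 3 DCA on Hadamard manifolds

Of the four assumptions made in [3], we keep two throughout:

- **(H1)** $f_{\inf}:=\inf f>-\infty$, where $f:=+\infty$ outside $\operatorname{dom}g$;
- **(H2)** $\operatorname{dom}g\subseteq\operatorname{int}\operatorname{dom}h$.

The subproblem in (2) is generally not convex, so we ask only for a stationary point of it. A triple $(p,X,q)$ is a *step* if

$$p\in\operatorname{dom}g,\qquad X\in\partial h(p),\qquad \operatorname{grad}\ell_{p,X}(q)\in\partial g(q).$$

> **Algorithm 1 (DCA with stationary subproblem solutions).**
> 1. Choose $p^{(0)}\in\operatorname{dom}g$.
> 2. For $k=0,1,\dots$, choose any $X^{(k)}$ and $p^{(k+1)}$ such that $(p^{(k)},X^{(k)},p^{(k+1)})$ is a step.

By (3), every sequence generated by (2) is generated by Algorithm 1. If $p^{(k+1)}=p^{(k)}$, this point is critical, and a run stopped there may be regarded as eventually constant.

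**Lemma 3.1.** *Let $(p,X,q)$ be a step and $w:=(g+h)\circ\gamma_{pq}$. Then*

$$f(q)\le g(q)-h(p)-\ell_{p,X}(q)\le f(p),\tag{5}$$

$$f(p)-f(q)\ge w(0)-2w(\tau/2)+w(\tau)\qquad\text{for all }\tau\in[0,1].\tag{6}$$

*In particular, if $g+h$ is $\sigma$-strongly convex on the closed ball of radius $\varepsilon$ about $p$, then $f(p)-f(q)\ge\frac\sigma4\min\{\varepsilon,d(p,q)\}^2$.*

*Proof.* Let $\gamma=\gamma_{pq}$, $v=\exp_p^{-1}q$ and $Y=\operatorname{grad}\ell_{p,X}(q)$. Since $\ell_{p,X}(\gamma(t))=t\langle X,v\rangle$, we have $\langle Y,\gamma'(1)\rangle=\langle X,v\rangle$. Consider the convex functions

$$a(t):=g(\gamma(t))-t\langle X,v\rangle,\qquad b(t):=h(\gamma(t))-t\langle X,v\rangle .$$

The inclusions $Y\in\partial g(q)$ and $X\in\partial h(p)$ give $a\ge a(1)$ and $b\ge b(0)$. So $a$ is nonincreasing and $b$ is nondecreasing. The three terms of (5) are $a(1)-b(1)$, $a(1)-b(0)$ and $a(0)-b(0)$, which proves (5).

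The right side of (6) is the corresponding second difference of $a+b$. By monotonicity it is at most

$$[a(0)-a(\tau/2)]+[b(\tau)-b(\tau/2)]\le[a(0)-a(1)]+[b(1)-b(0)]=f(p)-f(q).$$

For the last claim take $\tau=\min\{1,\varepsilon/d(p,q)\}$. ∎

**Remark 3.2.** If $g+h$ is strongly convex, then (2) is well defined. Indeed, the lsc function $g-\ell_{p,X}$ is bounded below by the coercive function $\frac12(g+h)+\frac12f_{\inf}-\|X\|\,d(p,\cdot)$.

By (5) and (H1), $f(p^{(k)})$ decreases to a finite limit $\bar f$. We write

$$s_k:=f(p^{(k)})-\bar f,\qquad \Delta_k:=s_k-s_{k+1},\qquad d_k:=d(p^{(k)},p^{(k+1)}).$$

## 4 Convergence analysis of DCA

We first remove strong convexity from the criticality theorem, as was done for $\mathbb R^n$ in [16].

**Theorem 4.1.** *A cluster point $\bar p$ of a sequence generated by (2) is critical if and only if $\bar p\in\operatorname{int}\operatorname{dom}h$.*

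*Proof.* Necessity follows from (H2). Conversely, let $\bar p\in\operatorname{int}\operatorname{dom}h$. Along a subsequence, $p^{(k)}\to\bar p$ and $X^{(k)}\to\bar X\in\partial h(\bar p)$. For every $z\in\mathcal M$, minimality and (5) give

$$g(z)-\ell_{p^{(k)},X^{(k)}}(z)\ge f(p^{(k+1)})+h(p^{(k)})=g(p^{(k)})-\Delta_k .$$

Since $\Delta_k\to0$ and $g$ is lsc, we get $g(z)\ge g(\bar p)+\ell_{\bar p,\bar X}(z)$. Hence $\bar X\in\partial g(\bar p)$. ∎

**Remark 4.2.** The condition on $\bar p$ is automatic if $h$ is finite or $\operatorname{dom}g$ is closed. It is also needed in [3], where it is not stated. On $\mathbb R$, take $h(x)=-\log(1-x^2)$ and $g(x)=h(x)+x$, both with domain $(-1,1)$. Then $h'(x^{(k+1)})=h'(x^{(k)})-1$, so $x^{(k)}\to-1\notin\operatorname{dom}g$.

**Definition 4.3.** The pair $(g,h)$ is *tame at $\bar p$* if there are a smooth chart identifying a neighborhood of $\bar p$ with a ball $B\subset\mathbb R^n$ centered at $\bar p$, and a function $u:B\to\mathbb R$ with Lipschitz gradient, such that $g-u$ and $h-u$ are definable on $B$.

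**Remark 4.4.** Neither $u$ nor the metric has to be definable. In particular, tameness survives the addition of $\frac\sigma2r^2$ to both components, which is how [3] enforces strong convexity. The choice $u=0$ covers two nonsmooth definable components. The choices $u=h$ and $u=g$ cover a definable $f$ with one $C^{1,1}$ component, as in [13].

**Theorem 4.5.** *Let $\bar p\in\operatorname{int}\operatorname{dom}h$ be a cluster point of a sequence generated by Algorithm 1. Suppose that $(g,h)$ is tame at $\bar p$ and that $g+h$ is strongly convex on a ball about $\bar p$. Then:*

1. *$\sum_kd_k<\infty$ and $p^{(k)}\to\bar p$. The sequence $(X^{(k)})$ is bounded and all its cluster points lie in $\partial g(\bar p)\cap\partial h(\bar p)$. In particular, $\bar p$ is critical.*
2. *$\min_{k\le N}d_k=o(1/N)$ and $s_N=o(1/N)$.*
3. *If the structure is polynomially bounded, then either $s_k$ and $d(p^{(k)},\bar p)$ decay at least geometrically, or for some $\theta\in(\frac12,1)$,*
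$$s_k=O\big(k^{-1/(2\theta-1)}\big),\qquad d(p^{(k)},\bar p)=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*Proof.* **Step 1: two local properties.** There are a neighborhood $U$ of $\bar p$ and constants $a,b>0$ such that:

- **(C1)** If $p^{(k)}\in U$, then $\Delta_k\ge a\min\{1,d_k^2\}$.
- **(C2)** If $p^{(k)},p^{(k+1)}\in U$, then some $Y^{(k)}\in\partial g(p^{(k+1)})$ satisfies $\|Y^{(k)}-P_{p^{(k)}p^{(k+1)}}X^{(k)}\|\le b\,d_k$.

Property (C1) follows from Lemma 3.1. For (C2), the linear map $X\mapsto\operatorname{grad}\ell_{p,X}(q)-P_{pq}X$ depends smoothly on $(p,q)$ and vanishes for $p=q$, while $\partial h$ is bounded near $\bar p$. The rest of the proof uses only (C1), (C2) and the monotonicity of $f(p^{(k)})$.

**Step 2: a definable set containing the steps.** The set of steps involves the metric and need not be definable, so we enlarge it. Work in the chart of Definition 4.3. Shrink $B$ to a concentric ball that is relatively compact in the chart domain and in $U\cap\operatorname{int}\operatorname{dom}h$. On $B$ we have $d(x,y)\asymp|x-y|$ and $\exp_x^{-1}y=y-x+O(|y-x|^2)$.

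Put $G=g-u$ and $H=h-u$. For a constant $L$, let $S$ be the set of $(x,y,\xi,\eta)\in B\times B\times\mathbb R^n\times\mathbb R^n$ such that

$$G(y)<\infty,\qquad|\xi|\le L,\qquad|\eta-\xi|\le L|y-x|,$$

and, for all $z\in B$,

$$\begin{aligned}H(z)&\ge H(x)+\xi\cdot(z-x)-L|z-x|^2,\\ G(z)&\ge G(y)+\eta\cdot(z-y)-L|z-y|^2.\end{aligned}\tag{7}$$

This set is bounded and definable.

Suppose that $x=p^{(k)}$ and $y=p^{(k+1)}$ lie in $B$. Let $\xi$ and $\eta$ be the coordinate vectors of the covectors $\langle X^{(k)},\cdot\rangle-du(x)$ and $\langle Y^{(k)},\cdot\rangle-du(y)$. The subgradient inequalities and (C2) show that $z_k:=(x,y,\xi,\eta)$ belongs to $S$, for a sufficiently large $L$ independent of $k$.

On $S$ define

$$E:=G(y)-H(x)-\xi\cdot(y-x)-\bar f,\qquad \mu:=|y-x| .$$

Consider a definable curve in $S$ with $E=s$. Its components, $G\circ y$ and $H\circ x$ are $C^1$ for small $s$. By (7), the function $s\mapsto G(y(s))-\eta(s_0)\cdot y(s)+L|y(s)-y(s_0)|^2$ has a minimum at $s_0$. Hence $(G\circ y)'=\eta\cdot y'$, and likewise $(H\circ x)'=\xi\cdot x'$. Therefore

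$$1=(\eta-\xi)\cdot y'-\xi'\cdot(y-x)\le\big(L|y'|+|\xi'|\big)\mu .$$

The factor in parentheses is integrable near $0$, so Lemma 2.1 provides $\delta$ and $\psi$.

**Step 3: finite length.** Let $B'$ be the concentric ball of half the radius of $B$. Let $k$ be large and $p^{(k)}\in B'$. Since $\Delta_k\to0$, (C1) gives $d_k\le\sqrt{\Delta_k/a}$, so $p^{(k+1)}\in B$. We have

$$E(z_k)=s_{k+1}+H(y)-H(x)-\xi\cdot(y-x).$$

By (7) and the Lipschitz continuity of $H$, there is $C_1>0$ with

$$s_{k+1}-C_1\Delta_k\le E(z_k)\le s_{k+1}+C_1\sqrt{\Delta_k}<\delta .$$

We claim that, for a constant $c>0$,

$$\psi(s_k/2)\sqrt{\Delta_k}\ge c\qquad\text{if }s_k>0 .\tag{8}$$

If $(1+C_1)\Delta_k\le s_k/2$, then $E(z_k)\ge s_k/2$, and so $1\le\psi(E(z_k))\mu(z_k)\lesssim\psi(s_k/2)\sqrt{\Delta_k}$. Otherwise $\psi(s_k/2)\sqrt{\Delta_k}\ge\sqrt{2\Delta_k/s_k}\ge(1+C_1)^{-1/2}$. This proves (8).

Combining (8) with (4) gives

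$$\sqrt a\,d_k\le\sqrt{\Delta_k}\le\tfrac2c\big(\Psi(s_k/2)-\Psi(s_{k+1}/2)\big),\tag{9}$$

which also holds when $s_k=0$. Choose a large $k_1$ for which both $d(p^{(k_1)},\bar p)$ and $\Psi(s_{k_1}/2)$ are sufficiently small. Summing (9) shows inductively that $p^{(k)}\in B'$ for all $k\ge k_1$. Thus $\sum_k\sqrt{\Delta_k}<\infty$, the sequence has finite length, and

$$d(p^{(k)},\bar p)\lesssim\Psi(s_k/2)\qquad(k\ge k_1).\tag{10}$$

The sequence $(X^{(k)})$ is bounded, and by (C2) it has the same cluster points as $(Y^{(k)})$. Closedness of the two subdifferentials proves item 1.

**Step 4: rates.** The first claim of item 2 follows from $\sum_{N/2\le k\le N}d_k\to0$. For the remaining claims we may assume that all $s_k$ are positive, since otherwise the sequence is eventually constant. For $k_1\le k\le N$, (8) and $s\psi(s)\le\Psi(s)$ give

$$\sqrt{\Delta_k}\ge \frac{c}{\psi(s_N/2)}\ge\frac{c\,s_N}{2\Psi(s_N/2)} .$$

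Summing over $k$ yields $(N-k_1)s_N\lesssim\Psi(s_N/2)\to0$.

If $\psi(s)=Cs^{-\theta}$, then (8) reads $\Delta_k\ge c's_k^{2\theta}$, and (10) reads $d(p^{(k)},\bar p)\lesssim s_k^{1-\theta}$. For $\theta=\frac12$ we get $s_{k+1}\le(1-c')s_k$. For $\theta>\frac12$, convexity of $s\mapsto s^{1-2\theta}$ gives $s_{k+1}^{1-2\theta}-s_k^{1-2\theta}\ge(2\theta-1)c'$. Item 3 follows. ∎

The Busemann DCA of [8] replaces $-\ell_{p,X}$ in (2) by $\|X\|B_{p,X}$, where $B_{p,X}$ is the Busemann function of the ray from $p$ in the direction $X$. This term is zero if $X=0$.

**Corollary 4.6.** *Theorem 4.5 also holds for the Busemann DCA.*

*Proof.* The function $\beta:=\|X\|B_{p,X}$ is convex and $C^2$ [10], and $\operatorname{grad}\beta(p)=-X$. Let $q$ minimize $g+\beta$. In the proof of Lemma 3.1, write

$$a(t)=(g+\beta)(\gamma(t))-\big[\beta(\gamma(t))+t\langle X,v\rangle\big].$$

The first term is nonincreasing. The bracket is convex with derivative $0$ at $t=0$, so it is nondecreasing. Thus $a$ is again nonincreasing, and (5), (6) and (C1) follow.

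By (3), $-\operatorname{grad}\beta(q)\in\partial g(q)$. At any point $z$, the function $B_{p,X}$ is touched from above by $d(\cdot,z')+\text{const}$, where $z'$ lies at distance $1$ along the asymptotic ray from $z$. So its Hessian is bounded on compact sets, uniformly in $(p,X)$. This gives (C2). ∎

## 5 Convergence at infinity

Call an even $C^2$ function $\Theta:\mathbb R\to\mathbb R$ a *gauge* if, for some $c,C>0$,

$$c\max\{1,\Theta'(t)/t\}\le\Theta''(t)\le C(1+\Theta'(t))\qquad(t>0).$$

Examples are $\frac\sigma2t^2$ and $\sigma\cosh^mt$, with $\sigma>0$ and $m\ge1$. We assume that for some gauge $\Theta$:

- **(B1)** $g+h-\Theta\circ r$ is convex;
- **(B2)** $h$ is finite, and $\|X\|\lesssim\Theta'(r(p))$ whenever $X\in\partial h(p)$ and $r(p)\ge1$;
- **(B3)** $\Theta$, and $g,h$ in normal coordinates at $o$, are definable in a structure containing the exponential function.

In this section $\mathcal M=\mathbb H^n$, $n\ge2$, has curvature $-1$. We use the Poincaré ball centered at $o$, with metric $\lambda^2|dx|^2$ and $\lambda=2/(1-|x|^2)=1+\cosh r$. The change from normal coordinates is definable.

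Put $\omega:=x/|x|$ and $N:=\operatorname{grad}r$, and let $v_\perp$ be the component of $v$ orthogonal to $N$. Then $\nabla_vN=\coth r\;v_\perp$, and

$$\operatorname{Hess}(\Theta\circ r)(v,v)=\Theta''(r)\langle v,N\rangle^2+\Theta'(r)\coth r\,\|v_\perp\|^2 .\tag{11}$$

In particular, (B1) makes $g+h$ strongly convex, so the algorithm is well defined.

**Theorem 5.1.** *Let $\mathcal M=\mathbb H^n$ and assume (H1) and (B1)–(B3). Every sequence generated by Algorithm 1 satisfies exactly one of the following.*

1. *It has finite length and converges to a critical point.*
2. *It converges to an ideal point, and $\sum_{k\ge k_0}|\omega(p^{(k+1)})-\omega(p^{(k)})|<\infty$ for some $k_0$.*

*Proof.* If there is a cluster point, Theorem 4.5 gives item 1. So assume that $r(p^{(k)})\to\infty$. By Lemma 3.1, $d_k\to0$.

**Step 1: one step.** Let $(p,X,q)$ be a step with $r:=r(p)\ge2$ and $d:=d(p,q)\le1$. Put

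$$v:=\exp_p^{-1}q,\qquad A:=\Theta'(r),\qquad\Delta:=f(p)-f(q),\qquad\mu:=e^r\sqrt{A\Delta}.$$

The gauge inequalities give $A\gtrsim1$, and they show that $(\log\Theta')'$ is bounded on $[1,\infty)$. Along $\gamma=\gamma_{pq}$ we therefore have $\Theta'\asymp A$ and $\Theta''\gtrsim A/r$. By Clairaut's relation, $\sinh r(\gamma)\,\|\gamma'_\perp\|$ is constant, so $\|\gamma'_\perp\|\asymp\|v_\perp\|$. Now (11) yields

$$(\Theta\circ r\circ\gamma)''\gtrsim\frac Ar\,d^2+A\|v_\perp\|^2 .$$

By (B1) and (6) with $\tau=1$,

$$d\lesssim\sqrt{r\Delta/A},\qquad\|v_\perp\|\lesssim\sqrt{\Delta/A}.\tag{12}$$

Consequently

$$|\omega(q)-\omega(p)|\le\int_0^1\frac{\|\gamma'_\perp\|}{\sinh r(\gamma)}\,dt\lesssim e^{-r}\sqrt{\Delta/A}.\tag{13}$$

The last expression equals $\Delta/\mu$ when $\mu>0$.

**Step 2: an inequality that is uniform up to the ideal boundary.** Let $S$ be the set of steps with $r\ge2$, $d\le1$ and $\mu\le1$, and let

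$$E:=g(q)-h(p)-\langle X,v\rangle-\bar f .$$

By (B3), $S$, $E$ and $\mu$ are definable. To apply Lemma 2.1, take a definable curve $s\mapsto(p,X,q)$ in $S$ with $E=s$. All the scalar functions of $s$ below are $C^1$ and monotone for small $s$. Let $D$ denote covariant differentiation along $p(s)$.

As in the proof of Theorem 4.5, the subgradient inequalities give $(h\circ p)'=\langle X,p'\rangle$ and $(g\circ q)'=\langle Y,q'\rangle$, where $Y=\operatorname{grad}\ell_{p,X}(q)$. Let $\mathcal H$ be the Hessian of $\frac12d^2(\cdot,q)$ at $p$. Since $-v$ is the gradient of this function at $p$,

$$\langle X,v\rangle'=\langle DX,v\rangle+\langle Y,q'\rangle-\langle X,\mathcal Hp'\rangle .$$

Also $\|\mathcal H-I\|=d\coth d-1\le d^2$. Differentiating $E=s$, we obtain

$$\begin{aligned}1&=-\langle DX,v\rangle+\langle X,(\mathcal H-I)p'\rangle\\&\le d\,|\langle DX,N\rangle|+\|v_\perp\|\,\|DX\|+d^2\|X\|\,\|p'\| .\end{aligned}\tag{14}$$

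Let $\zeta\in\mathbb R^n$ be the coordinate vector of $X/A$ in the orthonormal frame $e_i=\lambda^{-1}\partial_i$, and put

$$\alpha:=\langle X,N\rangle/A,\qquad\beta:=h(p)/(rA).$$

By (B2), $\zeta$ and $\alpha$ are bounded. So is $\beta$, because $-\|X_o\|r\le h(p)-h(o)\le\|X\|r$ for $X_o\in\partial h(o)$. Hence $\zeta'$, $\alpha'$ and $\beta'$ are integrable near $0$. The same is true of $x'$, where $x$ is the ball coordinate of $p$.

The Euclidean gradient of $\log\lambda$ is $\lambda x$, so the formula for the connection of a conformal metric gives $\|De_i\|\le2\|p'\|$. Moreover, $|A'|\lesssim A|r'|\le A\|p'\|$. Therefore

$$\|DX\|\lesssim A\big(|\zeta'|+\|p'\|\big).\tag{15}$$

The bound on $d$ in (12) loses a factor $\sqrt r$, so for the radial component we need an estimate free of $\|p'\|$. From $DN=\coth r\,(p'-r'N)$ and $\langle X,p'\rangle=(h\circ p)'=(rA\beta)'$ we get

$$\langle DX,N\rangle=(A\alpha)'-\coth r\,\big((rA\beta)'-A\alpha r'\big).$$

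It follows that

$$|\langle DX,N\rangle|\lesssim rA\big(|\alpha'|+|\beta'|+|r'|\big).\tag{16}$$

Finally, since $\mu\le1$,

$$d^2\|X\|\lesssim r\Delta=\sqrt{A\Delta}\;\frac{re^{-r}\mu}{A}\lesssim\sqrt{A\Delta}.$$

Insert this bound, (12), (15) and (16) into (14). Using $\sqrt{A\Delta}=e^{-r}\mu$ and $e^{-r}\|p'\|\le2|x'|$, we find

$$1\lesssim\mu\Big(|\alpha'|+|\beta'|+|\zeta'|+|x'|+r^{3/2}e^{-r}|r'|\Big).$$

The last term is integrable because $r(s)$ is monotone. So Lemma 2.1 applies and provides $\delta$ and $\psi$.

**Step 3: summation.** Let $k$ be so large that $r(p^{(k)})\ge2$, $d_k\le1$ and $s_k<\delta$. Write $\omega_k:=\omega(p^{(k)})$, and let $E_k$ and $\mu_k$ be the values of $E$ and $\mu$ at the $k$th step.

If $s_{k+1}\le s_k/2$, then (13) gives

$$|\omega_{k+1}-\omega_k|\lesssim\sqrt{s_k}\le4\big(\sqrt{s_k}-\sqrt{s_{k+1}}\big).$$

Otherwise $s_k/2<E_k<\delta$ by (5), and $\psi(s_k/2)\mu_k\ge1$. This follows from Step 2 if $\mu_k\le1$, and from $\psi\ge1$ if $\mu_k>1$. By (13) and (4),

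$$|\omega_{k+1}-\omega_k|\lesssim\psi(s_k/2)\Delta_k\le2\big(\Psi(s_k/2)-\Psi(s_{k+1}/2)\big).$$

Both bounds telescope, which proves item 2. ∎

Conditions (B1) and (B2) can be met by regularization. Case (a) below is the regularization proposed in [3].

**Corollary 5.2.** *Let $\tilde g,\tilde h$ be proper lsc convex functions on $\mathbb H^n$, definable as in (B3), with $\inf(\tilde g-\tilde h)>-\infty$. Let $\sigma>0$, and suppose that either*

- *(a) $|\tilde h|\lesssim1+r^2$ and $\Theta(t)=\frac\sigma2t^2$, or*
- *(b) $|\tilde h|\lesssim e^{mr}$ for some $m\ge1$, and $\Theta(t)=\sigma\cosh^mt$.*

*Then the conclusion of Theorem 5.1 holds for $g=\tilde g+\Theta\circ r$ and $h=\tilde h+\Theta\circ r$.*

*Proof.* Only (B2) needs checking. For $0\ne X\in\partial h(p)$ we have $t\|X\|\le h(\exp_p(tX/\|X\|))-h(p)$. Take $t=r(p)$ in case (a) and $t=1$ in case (b). ∎

**Remark 5.3.** The second alternative does occur. Take $h=K\cosh r$ and $g=h+1/\cosh r$ with $K$ large. The only critical point is $o$, the strict maximizer of $f$. Every sequence starting elsewhere therefore converges to an ideal point.

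## 6 Examples

We first show that the assumptions of [3] do not imply convergence, even when $f$ is linear on a half-space. Thus tameness of the pair in Theorem 4.5 cannot be replaced by definability of $f$, or by the Kurdyka–Łojasiewicz property of $f$.

**Example 6.1.** In $\mathbb R^2=\mathbb C$, let $c(t)=(1+1/\log t)e^{i\log t}$, and put

$$x_k=c(k),\qquad t_k=\frac1k,\qquad\lambda_k=1-(t_{k-1}-t_k),\qquad w_k=\frac{x_{k-1}-x_k}{\lambda_k}.$$

We claim that for $j\ne k$, as $l:=\min\{j,k\}\to\infty$,

$$|w_j-w_k|=o(|x_j-x_k|),\qquad|t_j-t_k-w_k\cdot(x_j-x_k)|=o(|x_j-x_k|^2).\tag{17}$$

If $j/k\notin[\frac12,2]$, the left sides are $O(1/l)$, while $|x_j-x_k|\gtrsim(\log l)^{-2}$.

Otherwise put $m=j-k$, so that $|x_j-x_k|\gtrsim|m|/k$. We have $|c'(t)|\sim1/t$, $c''(t)=O(t^{-2})$ and $w_k=-c'(k)+O(k^{-2})$. Hence $w_j-w_k=O(|m|/k^2)$. Also, both $t_j-t_k$ and $w_k\cdot(x_j-x_k)$ equal $-(1+o(1))m/k^2+O(m^2/k^3)$. This proves (17).

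The Whitney–Glaeser theorem [9] states that if the left sides of (17) are bounded by $M|x_j-x_k|$ and $M|x_j-x_k|^2$, then the data extend to a function on $\mathbb R^2$ with $CM$-Lipschitz gradient, where $C$ is an absolute constant. So for large $k_0$ there is $F$ with $\frac12$-Lipschitz gradient such that $F(x_k)=t_k$ and $\nabla F(x_k)=w_k$ for all $k\ge k_0$. On $\mathcal M=\mathbb R^2\times\mathbb R$ define

$$h(x,t)=\tfrac12|x|^2+\tfrac12t^2+\max\{F(x)-t,0\},\qquad g=h+t+\iota_{\{t\ge-1\}},$$

where $\iota$ is the indicator function. Both functions are $\frac12$-strongly convex, and $f=t$ on $\{t\ge-1\}$.

At $p^{(k)}=(x_k,t_k)$, the set $\partial h$ contains $(x_k+\lambda w_k,\,t_k-\lambda)$ for every $\lambda\in[0,1]$. Taking $\lambda=0$ at index $k$ and $\lambda=\lambda_{k+1}$ at index $k+1$ gives

$$X^{(k)}:=(x_k,t_k)\in\partial h(p^{(k)})\cap\partial g(p^{(k+1)}).$$

Thus $(p^{(k)})_{k\ge k_0}$ is generated by (2). It is bounded, and its cluster points fill a circle.

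Next we show that Theorem 5.1 depends on the geometry. Let $\mathbb{CH}^2$ be the unit ball of $\mathbb C^2$ with the metric

$$\|w\|^2=\frac{|w_\parallel|^2}{\rho^2}+\frac{|w-w_\parallel|^2}{\rho},\qquad\rho:=1-|z|^2=\cosh^{-2}r,$$

where $w_\parallel$ is the Euclidean projection of $w$ onto $\mathbb Cz$. Its sectional curvatures lie in $[-4,-1]$, and its ideal boundary is the unit sphere. Geodesics satisfy $z''=-2(z',z)z'/\rho$, where $(\cdot,\cdot)$ is the Hermitian product. The Hessian of $r$ has eigenvalue $2\coth2r$ on $iN$, and eigenvalue $\coth r$ on the orthogonal complement of $\mathbb CN$.

**Theorem 6.2.** *On $\mathbb{CH}^2$, let $y:=|z_1|^2-|z_2|^2$ and*

$$f:=2\rho+y^3+(2+y^2)\operatorname{Im}(z_1z_2),\qquad h:=K/\rho,\qquad g:=h+f .$$

*For large $K$, the functions $g,h$ are strongly convex and satisfy (H1), (H2) and (B1)–(B3) with $\Theta=K\cosh^2$. For a nonempty open set of initial points, every sequence generated by Algorithm 1 accumulates at all points of a circle in the ideal boundary.*

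*Proof.* **Step 1: the assumptions.** Along a unit speed geodesic we have $|z'|\le\sqrt\rho$ and $|(z',z)|\le\rho$, so $|z''|\le2\sqrt\rho$. Hence any function $a$ with bounded Euclidean first and second derivatives satisfies

$$\|\operatorname{grad}a\|+\|\operatorname{Hess}a\|\lesssim\sqrt\rho .\tag{18}$$

On the other hand,

$$\operatorname{Hess}h=2K\big(\cosh^2r\;I+\sinh^2r\,(N\otimes N+iN\otimes iN)\big)\succeq\frac{2K}{\rho}I .\tag{19}$$

So $g$ is strongly convex for large $K$, and the listed assumptions follow because $h=\Theta\circ r$.

For a step $(p,X,q)$ of length $d$, Lemma 3.1 and (18) give $Kd^2/2\le f(p)-f(q)\le Cd$, with $C$ independent of $K$. Fix $K$ so large that $d\le1$. Then $\rho$ is comparable to $\rho(p)$ along $\gamma_{pq}$. The same two estimates now give $d^2/\rho\lesssim\sqrt\rho\,d$, that is, $d\lesssim\rho^{3/2}$. Here and below $\rho=\rho(p)$.

**Step 2: expansion of a step.** Let $r(p)\ge2$ and $v=\exp_p^{-1}q$. By (19), $\|\nabla\operatorname{Hess}h\|\lesssim1/\rho$ along $\gamma_{pq}$. Also $X=\operatorname{grad}h(p)$ has norm $O(1/\rho)$. The Jacobi equation gives $P_{qp}\circ(d\exp_p)_v=I+O(d^2)$. Therefore

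$$\begin{aligned}P_{qp}\operatorname{grad}\ell_{p,X}(q)&=X+O(\rho^2),\\ P_{qp}\operatorname{grad}g(q)&=X+\operatorname{Hess}h(p)v+\operatorname{grad}f(p)+O(\rho^2).\end{aligned}$$

The left sides are equal, so $v=-\operatorname{Hess}h(p)^{-1}\operatorname{grad}f(p)+O(\rho^3)$ in the Riemannian norm.

Put $\tau:=\rho^2/(2K)$. In Euclidean terms, (19) is the quadratic form $\tau^{-1}\big(|w-w_\parallel|^2+\frac{2-\rho}{\rho}|w_\parallel|^2\big)$. Inverting it and using (18), we obtain, for every $a$ with bounded Euclidean first and second derivatives along the step,

$$a(q)-a(p)=-\tau\big(\Gamma(a,f)+O(\rho^{3/2})\big).\tag{20}$$

Here, with Euclidean gradients and the real scalar product,

$$\Gamma(a,b):=\nabla a\cdot\nabla b-\frac{2}{2-\rho}\big[(\nabla a\cdot z)(\nabla b\cdot z)+(\nabla a\cdot iz)(\nabla b\cdot iz)\big].$$

**Step 3: coordinates.** Where $z_1z_2\ne0$, use the coordinates $\rho$, $y$, $\chi:=\arg z_1+\arg z_2$ and $\vartheta:=\arg z_1-\arg z_2$. The arguments are lifted continuously along the steps. With $m=1-\rho$, polar coordinates in $z_1$ and $z_2$ give

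$$\Gamma(\rho,\rho)=\frac{4m\rho}{2-\rho},\qquad\Gamma(\rho,y)=-\frac{4y\rho}{2-\rho},\qquad\Gamma(y,y)=4m-\frac{8y^2}{2-\rho},$$

$$\Gamma(\chi,\chi)=\frac{4m}{m^2-y^2}-\frac8{2-\rho},\qquad\Gamma(\vartheta,\chi)=-\frac{4y}{m^2-y^2}.$$

The pairings of $\rho$ or $y$ with $\chi$ or $\vartheta$ vanish. Moreover,

$$f=2\rho+y^3+W\sin\chi,\qquad W=\Big(1+\frac{y^2}2\Big)\sqrt{m^2-y^2},\qquad W_y=\frac{y\,(m^2-1-\frac32y^2)}{\sqrt{m^2-y^2}} .$$

Let $\Omega:=\{0<\rho\le y^2,\ 0<y\le\varepsilon,\ |\chi|\le1\}$, with $\varepsilon$ small. On $\Omega$,

$$f_\rho\in[1,3],\qquad f_y=3y^2+O(y^3),\qquad f_\chi\in[\tfrac12,2],\qquad f_\vartheta=0,\qquad\Gamma(\chi,\chi)=O(y^2).$$

Since $\rho^{3/2}\le\rho y\le y^3$ on $\Omega$, (20) shows that a step from $p^{(k)}\in\Omega$ satisfies

$$\begin{aligned}\tau_k\rho_k&\le\rho_k-\rho_{k+1}\le7\tau_k\rho_k, &\qquad 11\tau_ky_k^2&\le y_k-y_{k+1}\le13\tau_ky_k^2,\\ \tau_ky_k&\le\vartheta_{k+1}-\vartheta_k\le9\tau_ky_k, &\qquad |\chi_{k+1}-\chi_k|&\le C(y_k-y_{k+1}),\end{aligned}\tag{21}$$

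where $C$ is independent of $\varepsilon$.

**Step 4: the orbit.** Take $\varepsilon\le\min\{1/26,1/(2C)\}$, and start in the interior of $\Omega$ with $|\chi_0|<\frac12$. By (21), $y_k$ stays positive and decreases, and $|\chi_k-\chi_0|\le\frac12$. The ratio $\rho_k/y_k^2$ does not increase, because $1-\tau_k\le(1-13\tau_ky_k)^2$. By induction the sequence stays in $\Omega$, and $\chi_k$ converges to some $\bar\chi$.

The inequality $\rho_{k+1}\le\rho_k-\rho_k^3/(2K)$ gives $\rho_k\to0$. Then $\rho_{k+1}\ge(1-7\tau_k)\rho_k$ forces $\sum\tau_k=\infty$, and so $y_k\to0$ by (21). In turn, $y_{k+1}\ge(1-13\tau_ky_k)y_k$ forces $\sum\tau_ky_k=\infty$. Hence $\vartheta_k\to\infty$, with increments tending to $0$. The sequence therefore accumulates at every point $2^{-1/2}(e^{it},e^{i(\bar\chi-t)})$, $t\in\mathbb R$. ∎

**Corollary 6.3.** *Let $\mathcal M$ be a symmetric space of negative sectional curvature, scaled to have maximal curvature $-1$. The statement of Theorem 5.1 holds on $\mathcal M$ if and only if $\mathcal M$ is a real hyperbolic space. The statement also fails on the manifold $\mathbb P^n_{++}$ of positive definite matrices with the affine-invariant metric, for $n\ge6$.*

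*Proof.* Sufficiency is Theorem 5.1. The other negatively curved symmetric spaces are the complex and quaternionic hyperbolic $n$-spaces with $n\ge2$, and the octonionic plane. Each contains a totally geodesic $\mathbb{CH}^2$ through $o$. Up to scale, so does $\mathbb P^n_{++}$ for $n\ge6$, because $SU(2,1)\subset GL(6,\mathbb R)$ is closed under transposition. See [4, Chapter II.10].

Extend $h$ to $\mathcal M$ as a function of $r$, and extend $g$ by $+\infty$. The assumptions persist, with the gauge rescaled if necessary. The gradient of $h$ is tangent to the submanifold, so the sequences generated by (2) are unchanged. Now apply Theorem 6.2. ∎

## 7 Conclusion

For tame data with a locally strongly convex sum, the subsequential convergence of the Riemannian DCA improves to convergence with finite length on every Hadamard manifold, with no differentiability of either component. On real hyperbolic space, escaping sequences converge as well. The complex hyperbolic plane shows that pinched negative curvature alone does not ensure this.

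We do not know whether (B1) and (B2) in Theorem 5.1 can be replaced by strong convexity alone, or whether the theorem extends to products of real hyperbolic spaces.
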